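\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\dt{\,\mathrm{d}t}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Global stability of the SICA and SICAE models]{Global stability of the
SICA and SICAE models for HIV/AIDS with AIDS-induced death and PrEP default}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pre-exposure prophylaxis (PrEP) protects uninfected people against HIV while
they take it. Silva and Torres described its effect by the SICAE model, which
has constant recruitment, standard incidence and fully protective PrEP. They
obtained global stability of the endemic equilibrium when nobody dies of AIDS
and nobody abandons PrEP, and left the general case open. We remove both
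restrictions. For all AIDS-induced death rates and PrEP default rates, the
disease-free equilibrium is globally asymptotically stable if the reproduction
number under PrEP is at most one. If this number exceeds one, then the endemic
equilibrium is stable and attracts, exponentially fast, every solution in which
infection is initially present. The latter statement also holds for the SICA
model without PrEP, which proves a conjecture of the same authors. The global
stability results extend to finite networks of fully protective PrEP classes
and to several parallel treatment classes. The proof combines a relative
entropy, taken with respect to the current population size, with an integral
inequality for AIDS deaths.
\end{abstract}

\maketitle

\section{Introduction}

Infection with the human immunodeficiency virus (HIV) leads, if untreated, to
acquired immunodeficiency syndrome (AIDS). Antiretroviral drugs act on the
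epidemic in two ways. As therapy (ART), they keep infected people in a chronic
stage of low infectiousness. As pre-exposure prophylaxis (PrEP), they protect
people who are not infected. Both uses can be interrupted, and AIDS remains a
cause of death. A description of the long-term course of the epidemic should
therefore allow for default and for AIDS mortality.

In \cite{ST15}, Silva and Torres introduced the SICA model, with susceptible,
infected, chronic and AIDS classes. In \cite{ST18}, they added a class of PrEP
users, obtaining the SICAE model. Both models have standard incidence: the rate
of new infections contains the total population $N$ in its denominator. The
global stability theorems of \cite{ST18} for the endemic equilibrium require the
AIDS-induced death rate $d$ to be zero and, for the SICAE model, the PrEP
default rate $\theta$ to be zero as well. Then $N$ tends to a known constant, and
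the analysis is carried out on a limiting mass action system. Global stability
for $d>0$ is conjectured there for the SICA model, and the case $d>0$,
$\theta>0$ of the SICAE model is posed as an open question. The restriction
matters in practice, since the calibration to Cape Verde in the same paper has
$d=1$.

Later results that allow AIDS mortality use a different incidence. In
\cite{STmass}, the SICA model is studied under mass action. In \cite{Lotfi}, the
incidence is a nonlinear function of the susceptible and pre-AIDS classes only.
In \cite{NW}, Nsuami and Witbooi obtain global stability with PrEP default for a
related mass action model. For models with many infected stages, Lyapunov
functions were constructed by Guo and Li \cite{GL} for bilinear incidence, and
by Guo, Li and Shuai \cite{GLS} for nonlinear functions of the susceptible and
infected classes. For the SICA model with standard incidence, the survey
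\cite{ST20} records global stability of the endemic equilibrium for $d=0$ and,
for $d>0$, only local stability near the threshold. To our knowledge, both
questions of \cite{ST18} have remained open.

The difficulty is that deaths reduce $N$, and so raise the force of infection
some time after the infections that caused them. In \cite{VDL},
Vargas-De-Le\'on gives Lyapunov functions for SIS, SIR and SIRS models with
standard incidence, which have a single infected class. No general theorem can
be expected for an arbitrary course of infection: in \cite{TCC}, Thieme and
Castillo-Chavez show that the endemic equilibrium of an HIV model structured by
infection age can be unstable.

Here we answer both questions affirmatively. First, we prove that the endemic
equilibrium of the SICA model is globally asymptotically stable for every
$d\ge0$ when the basic reproduction number $R_0$ exceeds one
(Theorem~\ref{thm:SICA}). For endemic equilibria, ``globally'' always refers to
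initial states with some infection. Next, we show that the dynamics of the SICAE
model, with PrEP uptake rate $\psi$, is determined for all $d,\theta\ge0$ by
\[
R_P=\frac{\mu+\theta}{\mu+\theta+\psi}\,R_0,
\]
where $\mu$ is the natural death rate. The disease-free equilibrium is globally
asymptotically stable if $R_P\le1$ (Theorem~\ref{thm:DFE}), which improves the
condition $R_0<1$ of \cite{ST18}. The endemic equilibrium is globally
asymptotically stable if $R_P>1$ (Theorem~\ref{thm:main}, our main result).

For the infected classes we use the Volterra-type function of \cite{GL,GLS}. A
Volterra term in the total population, which we also use, appears in \cite{ABE}
for a fractional SVIR model. We add two ingredients. The uninfected classes are
compared, through a relative entropy, with fixed fractions of the \emph{current}
population $N(t)$. This leaves a single term of indefinite sign. We then prove
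that the time integral of this term is bounded on the side that we need
(Lemma~\ref{lem:key}). The general idea of replacing a pointwise sign condition
by such an integral inequality comes from passivity theory and Popov's
criterion in control; see, e.g., \cite{Khalil}.

Section~\ref{sec:SICA} contains the two basic estimates and the proof of the
conjecture for the SICA model. Section~\ref{sec:SICAE} treats both equilibria of
the SICAE model, the rate of convergence, and the Cape Verde parameters. In
Section~\ref{sec:general} we allow several PrEP and ART classes, and show that
full protection by PrEP cannot be dropped from the hypotheses. Conclusions and
remaining questions are given in Section~\ref{sec:conclusion}.

\section{The SICA model with AIDS-induced death}
\label{sec:SICA}

The population consists of susceptible individuals ($S$), infected individuals
without AIDS symptoms ($I$), individuals in the chronic stage under ART ($C$),
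and individuals with AIDS ($A$). Put
\[
Y=I+C+A,\qquad N=S+Y,\qquad J=I+\eta_CC+\eta_AA,\qquad B=\frac{\beta SJ}{N}.
\]
Thus $B$ is the incidence, $\beta$ is the contact rate, and $\eta_C$, $\eta_A$
measure relative infectiousness. The model of \cite{ST15,ST18} is
\begin{equation}
\label{eq:SICA}
\begin{cases}
S'=\Lambda-B-\mu S,\\
I'=B-\xi_3I+\alpha A+\omega C,\\
C'=\phi I-\xi_2C,\\
A'=\rho I-\xi_1A,
\end{cases}
\end{equation}
where $\xi_1=\alpha+\mu+d$, $\xi_2=\omega+\mu$ and $\xi_3=\rho+\phi+\mu$. Here
$\Lambda$ is the recruitment rate, $\phi$ and $\alpha$ are treatment rates, $\rho$
is the rate of progression to AIDS, and $\omega$ is the ART default rate.
Throughout the paper,
\[
\Lambda,\mu,\beta,\phi,\rho,\alpha,\omega>0,\qquad d,\eta_C,\eta_A\ge0.
\]
The usual conditions $\eta_C\le1\le\eta_A$ are not needed. We work in
$\Omega=[0,\infty)^4\setminus\{0\}$, and denote by $\Omega_0$ the subset where
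$Y=0$. The total population satisfies
\begin{equation}
\label{eq:N}
N'=\Lambda-\mu N-dA.
\end{equation}

\begin{lemma}
\label{lem:basic}
A solution starting in $\Omega$ exists for all $t\ge0$ and stays in $\Omega$. It
is bounded together with its first two derivatives, and
$N(t)\ge\min\{N(0),\Lambda/(\mu+d)\}$. Moreover, $\inf_{t\ge t_0}S(t)>0$ for each
$t_0>0$. If $Y(0)>0$, then $I,C,A>0$ for $t>0$.
\end{lemma}

\begin{proof}
The vector field is smooth where $N>0$, and on $\Omega$ each component is
nonnegative when the corresponding variable vanishes. Hence nonnegativity is
preserved. By \eqref{eq:N}, $\Lambda-(\mu+d)N\le N'\le\Lambda-\mu N$. This gives
the bound on $N$ and confines the solution to a compact subset of $\Omega$. The
bound on $S$ follows from $B\le\beta\max\{1,\eta_C,\eta_A\}S$. The last claim
holds because $B\ge0$ and $\phi,\rho,\alpha,\omega>0$.
\end{proof}

Let
\begin{equation}
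\label{eq:R0}
\begin{gathered}
h=\xi_3-\frac{\omega\phi}{\xi_2}-\frac{\alpha\rho}{\xi_1}
=\mu+\frac{\mu\phi}{\xi_2}+\frac{(\mu+d)\rho}{\xi_1},\\
\tau=\frac1h\Big(1+\frac{\phi}{\xi_2}+\frac{\rho}{\xi_1}\Big),\qquad
R_0=\frac\beta h\Big(1+\frac{\eta_C\phi}{\xi_2}+\frac{\eta_A\rho}{\xi_1}\Big).
\end{gathered}
\end{equation}
This $R_0$ is the basic reproduction number of \cite{ST15,ST18}.

\begin{lemma}[Cf. \cite{ST15}]
\label{lem:EE}
Model \eqref{eq:SICA} has an equilibrium $\Sigma_+=(S^*,I^*,C^*,A^*)$ in
$\Omega\setminus\Omega_0$ if and only if $R_0>1$. It is then unique and positive.
\end{lemma}

\begin{proof}
At an equilibrium, the last three equations give
\begin{equation}
\label{eq:EE}
I^*=\frac{B^*}{h},\quad C^*=\frac{\phi I^*}{\xi_2},\quad
A^*=\frac{\rho I^*}{\xi_1},\quad Y^*=\tau B^*,\quad \beta J^*=R_0B^*.
\end{equation}
For $B^*>0$, the definition of $B$ becomes $N^*=R_0S^*$, that is,
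$\tau B^*=(R_0-1)S^*$. Together with $\mu S^*+B^*=\Lambda$, this has a positive
solution exactly when $R_0>1$, and that solution is unique.
\end{proof}

\subsection{Two estimates for the infected classes}

For $x,y>0$, define the nonnegative functions
\[
g(x)=x-1-\ln x,\qquad \Phi(x,y)=y\,g(x/y)=x-y-y\ln(x/y).
\]
Then $\Phi_x=1-y/x$ and $\Phi_y=\ln(y/x)$. We use three elementary facts:
\begin{gather}
g'(x)(y-x)\le g(y)-g(x),\label{eq:g1}\\
g(x)-g(y)\le(x-1)\ln(x/y),\label{eq:g2}\\
(x-1)\Phi_x(x,y)+(y-1)\Phi_y(x,y)=\Phi(x,y)+g(y/x)\ge g(y/x).\label{eq:g3}
\end{gather}
The first expresses the convexity of $g$. In the second, the right side minus
the left side equals $\Phi(y,x)$. The third follows by expanding both sides.

Let $R_0>1$ and consider a positive solution. Lower case letters denote
quantities divided by their values at $\Sigma_+$: $s=S/S^*$, $i=I/I^*$, and
likewise $c,a,n,j,b$. With $\delta=dA^*/N^*$, the equilibrium relations give
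$b=js/n$ and
\begin{equation}
\label{eq:scaled}
\begin{gathered}
I^*i'=B^*(b-i)+\omega C^*(c-i)+\alpha A^*(a-i),\\
c'=\xi_2(i-c),\qquad a'=\xi_1(i-a),\qquad n'=-\mu(n-1)-\delta(a-1).
\end{gathered}
\end{equation}
The first estimate is a form of the computation in \cite{GL,GLS}.

\begin{lemma}
\label{lem:infected}
Let $p_I=I^*/J^*$, $p_C=\eta_CC^*/J^*$, $p_A=\eta_AA^*/J^*$ and
\[
V_1=I^*g(i)+\frac{\omega C^*+p_CB^*}{\xi_2}\,g(c)
+\frac{\alpha A^*+p_AB^*}{\xi_1}\,g(a).
\]
Then $V_1'\le(B-B^*)\ln(s/n)$.
\end{lemma}

\begin{proof}
Differentiate $V_1$ using \eqref{eq:scaled}, and apply \eqref{eq:g1} to each
term. The terms with $\omega C^*$ and $\alpha A^*$ cancel. Since
$p_I+p_C+p_A=1$, we obtain
\[
V_1'\le B^*\big[g(b)-p_Ig(i)-p_Cg(c)-p_Ag(a)\big].
\]
Now $j=p_Ii+p_Cc+p_Aa$, so convexity and \eqref{eq:g2} give
\[
V_1'\le B^*[g(b)-g(j)]\le B^*(b-1)\ln(b/j).
\]
Finally, $b/j=s/n$.
\end{proof}

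The second estimate controls the effect of AIDS deaths. It says that, up to a
bounded error, $a-1$ is nonnegatively correlated in time with $i-1$ and with
$c-1$, even under the variable weight $1/n$.

\begin{lemma}
\label{lem:key}
Let $\delta,\Gamma>0$ and $\xi\ge\mu$. Suppose that $i,a,c,n\in C^1[0,\infty)$,
with $n>0$, satisfy
\begin{gather*}
a'=\xi_1(i-a),\qquad c'=\xi(i-c),\qquad n'=-\mu(n-1)-\delta(a-1),\\
n'\ge-\xi_1n,\qquad |a-1|\le\Gamma n.
\end{gather*}
Then there is $K\ge0$ such that, for all $T\ge0$,
\[
\int_0^T\frac{(a-1)(i-1)}{n}\dt\ge-K,\qquad
\int_0^T\frac{(a-1)(c-1)}{n}\dt\ge-K.
\]
For fixed $\mu,\xi_1,\xi,\delta,\Gamma$, the number $K$ depends only on
$(a(0),c(0),n(0))$, and it tends to zero as this triple tends to $(1,1,1)$.
\end{lemma}

\begin{proof}
Write $x=a-1$ and $y=c-1$. The function $Q_1=x^2/(2\xi_1n)\ge0$ satisfies
\[
Q_1'=\frac{x(i-1)-x^2}{n}-\frac{n'}{n}Q_1\le\frac{x(i-1)}{n}-\frac{x^2}{2n}.
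\]
Hence the first integral is at least $-Q_1(0)$. For the second integral we
distinguish two cases.

\emph{Case 1: $\xi\ge\xi_1$.} Put
\[
w=\xi x-\xi_1y,\qquad P=\xi x^2+\xi_1y^2,\qquad
Q_2=\frac{w^2}{2\xi\xi_1(\xi+\xi_1)n}.
\]
We have $w'=\xi\xi_1(y-x)$ and $w(y-x)=(\xi+\xi_1)xy-P$. Therefore
\[
Q_2'=\frac{xy}{n}-\frac{P}{(\xi+\xi_1)n}-\frac{n'}{n}Q_2.
\]
By the Cauchy--Schwarz inequality, $w^2\le(\xi+\xi_1)P$, so that
\[
-\frac{n'}{n}Q_2\le\xi_1Q_2\le\frac{P}{2\xi n}\le\frac{P}{(\xi+\xi_1)n}.
\]
Thus $Q_2'\le xy/n$, and the second integral is at least $-Q_2(0)$.

\emph{Case 2: $\mu\le\xi<\xi_1$.} Introduce a moving average $m$ of the
population, and an associated function $v$, by
\[
m'=\xi(n-m),\quad m(0)=n(0),\qquad -\delta v=m'+\mu(m-1).
\]
Then $m>0$. Since $-\delta x=n'+\mu(n-1)$, differentiation gives $v'=\xi(x-v)$.
Let $\kappa=\xi/\xi_1\in(0,1)$ and $\varepsilon=y-\kappa x-(1-\kappa)v$. Then
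\[
\varepsilon'=\xi(i-c)-\xi(i-a)-(1-\kappa)\xi(x-v)=-\xi\varepsilon,
\]
and consequently
\begin{equation}
\label{eq:split}
\frac{xy}{n}=\frac{\kappa x^2+(1-\kappa)xv+x\varepsilon}{n}
\ge(1-\kappa)\frac{xv}{n}-\Gamma|\varepsilon(0)|\exp(-\xi t).
\end{equation}
Set $\zeta=\xi-\mu\ge0$, so that $-\delta v=\zeta(n-m)+\mu(n-1)$, and define
\[
Q_3=\zeta\,\Phi(n,m)+\mu\,g(n)+\frac{\mu\zeta}{\xi}\,g(m)\ge0.
\]
We have $\partial Q_3/\partial n=-\delta v/n$ and $n'=-\delta x-\mu(n-1)$. Hence
\begin{align*}
\frac{\partial Q_3}{\partial n}\,n'
&=\delta^2\frac{xv}{n}-\mu\Big(1-\frac1n\Big)\big[\zeta(n-m)+\mu(n-1)\big],\\
\frac{\partial Q_3}{\partial m}\,m'
&=-\zeta\xi(n-m)\ln\frac nm+\mu\zeta\Big(1-\frac1m\Big)(n-m).
\end{align*}
Adding these identities, we find
\[
Q_3'=\delta^2\frac{xv}{n}-\mu^2\frac{(n-1)^2}{n}-\mu\zeta\frac{(n-m)^2}{nm}
-\zeta\xi(n-m)\ln\frac nm\le\delta^2\frac{xv}{n}.
\]
By \eqref{eq:split}, the second integral is at least
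$-Q_3(0)/\delta^2-\Gamma|\varepsilon(0)|/\xi$.

Since $m(0)=n(0)$ and $v(0)=-\mu(n(0)-1)/\delta$, all the bounds obtained are
continuous functions of $(a(0),c(0),n(0))$ that vanish at $(1,1,1)$.
\end{proof}

For $d>0$, Lemma~\ref{lem:key} applies to every positive solution, with
$\xi=\xi_2$. Indeed, $N'\ge-(\mu+d)N\ge-\xi_1N$, and by Lemma~\ref{lem:basic} we
may take any
\[
\Gamma\ge\frac{N^*}{A^*}+\frac{N^*}{\min\{N(0),\Lambda/(\mu+d)\}}.
\]
In particular, one value of $\Gamma$ serves for all initial points near
$\Sigma_+$. Since
\[
\frac{d(A-A^*)(Y-Y^*)}{N}
=\delta\,\frac{a-1}{n}\big[I^*(i-1)+C^*(c-1)+A^*(a-1)\big],
\]
we conclude that
\begin{equation}
\label{eq:death}
\int_0^T\frac{d(A-A^*)(Y-Y^*)}{N}\dt\ge-K_0\qquad\text{for all }T\ge0,
\end{equation}
where $K_0=\delta(I^*+C^*)K$ tends to zero as the initial point tends to
$\Sigma_+$. For $d=0$, \eqref{eq:death} holds with $K_0=0$.

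\subsection{Global stability of the endemic equilibrium for every
AIDS-induced death rate ($d\ge0$)}

We use Barbalat's lemma \cite[Lemma~8.2]{Khalil}: if $f$ is uniformly continuous
on $[0,\infty)$ and $\int_0^Tf\dt$ has a finite limit as $T\to\infty$, then
$f(t)\to0$.

\begin{theorem}
\label{thm:SICA}
Let $d\ge0$ and $R_0>1$. Then the equilibrium $\Sigma_+$ of \eqref{eq:SICA} is
globally asymptotically stable in $\Omega\setminus\Omega_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, after a shift of time we may assume that the solution
is positive on $[0,\infty)$. No shift is needed for initial points near
$\Sigma_+$. Consider
\[
W=S^*\Phi(n,s)+Y^*g(n).
\]
Because $S^*+Y^*=N^*$,
\[
\frac{\partial W}{\partial n}=S^*\Big(1-\frac sn\Big)+Y^*\Big(1-\frac1n\Big)
=\frac{N-S-Y^*}{n}=\frac{Y-Y^*}{n}.
\]
We also have $S^*s'=-(B-B^*)-\mu S^*(s-1)$ and $n'=-\mu(n-1)-d(A-A^*)/N^*$.
Therefore
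\begin{align*}
W'={}&-(B-B^*)\ln\frac sn
-\mu S^*\Big[(s-1)\ln\frac sn+(n-1)\Big(1-\frac sn\Big)\Big]\\
&-\mu Y^*\frac{(n-1)^2}{n}-\frac{d(A-A^*)(Y-Y^*)}{N}.
\end{align*}
By \eqref{eq:g3}, the square bracket is at least $g(s/n)$. Put $V=V_1+W\ge0$ and
$D=S^*g(s/n)+Y^*(n-1)^2/n\ge0$. Lemma~\ref{lem:infected} gives
\[
V'\le-\mu D-\frac{d(A-A^*)(Y-Y^*)}{N},
\]
and \eqref{eq:death} yields
\begin{equation}
\label{eq:integral}
V(T)+\mu\int_0^TD\dt\le V(0)+K_0\qquad\text{for all }T\ge0.
\end{equation}

\emph{Attraction.} By Lemma~\ref{lem:basic}, $D$ has a bounded derivative. Hence
\eqref{eq:integral} and Barbalat's lemma give $D\to0$, so $n\to1$ and $s\to1$.
Barbalat's lemma applied to $S'$ now gives $S'\to0$. Thus
$B=\Lambda-\mu S-S'\to B^*$. The vector $(I-I^*,C-C^*,A-A^*)$ solves a linear
system with constant coefficients and forcing $(B-B^*,0,0)$. The matrix of this
system has nonnegative off-diagonal entries and column sums at most $-\mu$, so
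its eigenvalues have negative real parts. It follows that
$(I,C,A)\to(I^*,C^*,A^*)$.

\emph{Stability.} As the initial point tends to $\Sigma_+$, the right side of
\eqref{eq:integral} tends to zero, and hence so does $\sup_{t\ge0}V(t)$. Since
\[
V\ge I^*g(i)+Y^*g(n)+S^*\Phi(n,s),
\]
the functions $i$ and $n$, and then $s$, tend to $1$ uniformly in $t$. By
\eqref{eq:scaled}, $|c(t)-1|\le\max\{|c(0)-1|,\sup|i-1|\}$, and similarly for
$a$. Thus $\Sigma_+$ is stable.
\end{proof}

\section{The SICAE model with PrEP default}
\label{sec:SICAE}

Let $E$ be the number of PrEP users, who cannot be infected. Susceptible
individuals start PrEP at rate $\psi>0$, and users abandon it at rate
$\theta\ge0$. With $N=S+E+Y$ and $B=\beta SJ/N$, the model of \cite{ST18} is
\begin{equation}
\label{eq:SICAE}
\begin{cases}
S'=\Lambda-B-(\mu+\psi)S+\theta E,\\
I'=B-\xi_3I+\alpha A+\omega C,\\
C'=\phi I-\xi_2C,\\
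A'=\rho I-\xi_1A,\\
E'=\psi S-(\mu+\theta)E.
\end{cases}
\end{equation}
We work in $\Omega_P=[0,\infty)^5\setminus\{0\}$, and denote by $\Omega_{P0}$ the
subset where $Y=0$. No upper bounds are imposed on the initial data. Equation
\eqref{eq:N} and Lemma~\ref{lem:basic} hold with the same proofs. The last
equation shows that $E$, like $S$, is bounded away from zero for $t\ge t_0>0$.

At every equilibrium, $S$ and $E$ are positive and
\[
\frac{S}{S+E}=\sigma:=\frac{\mu+\theta}{\mu+\theta+\psi}.
\]
The next lemma will be applied at both equilibria.

\begin{lemma}
\label{lem:uninfected}
Let bars denote values at an equilibrium of \eqref{eq:SICAE}. Put $s=S/\bar S$,
$e=E/\bar E$, $n=N/\bar N$ and
\begin{align*}
W&=\bar S\,\Phi(n,s)+\bar E\,\Phi(n,e)+\bar Yg(n)
+\frac{\mu\bar E}{\mu+\theta}\,g(e),\\
D&=\bar Sg(s/n)+\bar Eg(e/n)+\bar Y\frac{(n-1)^2}{n}.
\end{align*}
Along every solution with $S,E>0$,
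\begin{equation}
\label{eq:W}
W'\le-(B-\bar B)\ln\frac sn-\mu D-\frac{d(A-\bar A)(Y-\bar Y)}{N}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G=\mu\bar E(s-1)+\theta\bar E(s-e)$. Since $\psi\bar S=(\mu+\theta)\bar E$,
\begin{align*}
\bar Ss'&=-(B-\bar B)-\mu\bar S(s-1)-G,\\
\bar Ee'&=-\mu\bar E(e-1)+G=(\mu+\theta)\bar E(s-e),\\
n'&=-\mu(n-1)-d(A-\bar A)/\bar N.
\end{align*}
Moreover,
\begin{equation}
\label{eq:Wn}
\frac{\partial W}{\partial n}
=\bar S\Big(1-\frac sn\Big)+\bar E\Big(1-\frac en\Big)+\bar Y\Big(1-\frac1n\Big)
=\frac{Y-\bar Y}{n}.
\end{equation}
We differentiate $W$ and use \eqref{eq:g3} at the points $(n,s)$ and $(n,e)$.
This bounds $W'$ by the right side of \eqref{eq:W}, plus the contributions of
$G$ and of the term with $g(e)$. These contributions add up to
\begin{multline*}
-G\ln\frac se+\mu\bar E(e-1)\Big(\frac se-1\Big)\\
=-\theta\bar E(s-e)\ln\frac se
-\mu\bar E\Big[(s-1)\ln\frac se+(e-1)\Big(1-\frac se\Big)\Big].
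\end{multline*}
The first term on the right is nonpositive. So is the second, by \eqref{eq:g3} at
the point $(e,s)$.
\end{proof}

\subsection{The disease-free equilibrium and its global stability}

The only equilibrium in $\Omega_{P0}$ is
\[
\Sigma_0=\Big(\frac{\sigma\Lambda}{\mu},0,0,0,\frac{(1-\sigma)\Lambda}{\mu}\Big).
\]
The linearized incidence at $\Sigma_0$ is $\sigma\beta J$. Hence the reproduction
number of \eqref{eq:SICAE}, in the sense of \cite{vdDW}, is $R_P=\sigma R_0$.

\begin{remark}
In \cite{ST18}, the threshold of the full model \eqref{eq:SICAE} is stated in
terms of $R_0$. The results below show that the factor $\sigma$ is needed. For
$d=\theta=0$, the number $R_P$ agrees with the one used in the endemic stability
theorem of that paper.
\end{remark}

\begin{theorem}
\label{thm:DFE}
Let $d,\theta\ge0$ and $R_P\le1$. Then the equilibrium $\Sigma_0$ of
\eqref{eq:SICAE} is globally asymptotically stable in $\Omega_P$.
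\end{theorem}

\begin{proof}
We may assume $S,E>0$ on $[0,\infty)$. Take $s,e,n,W,D$ from
Lemma~\ref{lem:uninfected} at $\Sigma_0$, where $\bar B=\bar A=\bar Y=0$, and let
\[
V_0=I+\frac{\omega+\beta\eta_C/R_0}{\xi_2}\,C
+\frac{\alpha+\beta\eta_A/R_0}{\xi_1}\,A.
\]
By \eqref{eq:R0}, $V_0'=B-\beta J/R_0$. Since $B=\sigma\beta Js/n$ and $R_P\le1$,
\[
V_0'=B\Big(1-\frac{n}{R_Ps}\Big)\le B\Big(1-\frac ns\Big)\le B\ln\frac sn.
\]
Adding \eqref{eq:W}, we get $(V_0+W)'\le-\mu D-dAY/N\le-\mu D$.

Barbalat's lemma gives $D\to0$, so $s/n\to1$ and $e/n\to1$. Then $Y\to0$ by
\eqref{eq:Wn}, and $n\to1$ by \eqref{eq:N}. Thus the solution tends to $\Sigma_0$.

If the initial point is close to $\Sigma_0$, then $V_0+W$ stays small. Hence
$I,C,A$ stay small, and $n$ stays close to $1$ by \eqref{eq:N}. Since $\Phi(n,s)$
and $\Phi(n,e)$ stay small, $s$ and $e$ stay close to $1$ too. This proves
stability.
\end{proof}

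\subsection{The endemic equilibrium and its global stability}

Relations \eqref{eq:EE} hold at every equilibrium of \eqref{eq:SICAE}. Let
$U=S+E$. For $B^*>0$, the remaining conditions are $S^*=\sigma U^*$,
$\mu U^*+B^*=\Lambda$ and $N^*=R_0S^*$. The last one reads
$\tau B^*=(R_P-1)U^*$. Thus there is an equilibrium $\Sigma_+$ in
$\Omega_P\setminus\Omega_{P0}$ if and only if $R_P>1$. It is unique, and is given
by \eqref{eq:EE} and
\begin{equation}
\label{eq:EEP}
B^*=\frac{\Lambda(R_P-1)}{R_P-1+\mu\tau},\qquad
(S^*,E^*)=\frac{\Lambda\tau}{R_P-1+\mu\tau}\,(\sigma,1-\sigma).
\end{equation}
We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $d,\theta\ge0$ and $R_P>1$. Then the equilibrium $\Sigma_+$ of
\eqref{eq:SICAE} is globally asymptotically stable in
$\Omega_P\setminus\Omega_{P0}$.
\end{theorem}

\begin{proof}
As before, it suffices to consider positive solutions. We divide all quantities
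by their values at $\Sigma_+$. The equations for $I,C,A,N$ have the same form as
in Section~\ref{sec:SICA}, and $b=js/n$. Hence \eqref{eq:scaled},
Lemma~\ref{lem:infected} and \eqref{eq:death} remain valid. Take $W$ and $D$ from
Lemma~\ref{lem:uninfected} at $\Sigma_+$, and put $V=V_1+W$. The terms
$(B-B^*)\ln(s/n)$ cancel, leaving
\[
V'\le-\mu D-\frac{d(A-A^*)(Y-Y^*)}{N}.
\]
By \eqref{eq:death}, inequality \eqref{eq:integral} holds for these $V$ and $D$.

Barbalat's lemma gives $D\to0$. Since $Y^*>0$, this implies $n,s,e\to1$, and in
particular $U\to U^*$. A second application gives $U'\to0$, so
$B=\Lambda-\mu U-U'\to B^*$. As in the proof of Theorem~\ref{thm:SICA}, it
follows that $(I,C,A)\to(I^*,C^*,A^*)$.

As the initial point tends to $\Sigma_+$, \eqref{eq:integral} shows that
$\sup_{t\ge0}V(t)\to0$. Since
\[
V\ge I^*g(i)+Y^*g(n)+S^*\Phi(n,s)+E^*\Phi(n,e),
\]
the functions $i,n,s,e$ tend to $1$ uniformly in $t$. By \eqref{eq:scaled}, so do
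$c$ and $a$. Thus $\Sigma_+$ is stable.
\end{proof}

We next show that the convergence is exponential.

\begin{theorem}
\label{thm:exp}
Under the hypotheses of Theorem~\ref{thm:SICA} or Theorem~\ref{thm:main}, all
eigenvalues of the Jacobian matrix at $\Sigma_+$ have negative real parts.
Consequently, each solution with $Y(0)>0$ converges to $\Sigma_+$ exponentially
fast.
\end{theorem}

\begin{proof}
We treat \eqref{eq:SICAE}. For \eqref{eq:SICA}, omit $E$ and put $\psi=0$,
$\sigma=1$. Suppose that $z$ is an eigenvalue with $\re z\ge0$. By conjugation,
we may assume $\im z\ge0$. Let hats denote the first variations of the scaled
quantities along an eigenvector. Then $\hat b=\hat s+\hat\jmath-\hat n$.

If $\hat b=0$, then $z$ is an eigenvalue of the matrix obtained by deleting $B$
and $\Lambda$ from \eqref{eq:SICAE}. This is impossible, since that matrix has
nonnegative off-diagonal entries and column sums at most $-\mu$. So we may take
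$\hat b=1$. With
\[
H(z)=z+\xi_3-\frac{\omega\phi}{z+\xi_2}-\frac{\alpha\rho}{z+\xi_1},
\]
the linearized equations give
\begin{gather*}
\hat\imath=\frac{h}{H(z)},\qquad \hat c=\frac{\xi_2\hat\imath}{z+\xi_2},\qquad
\hat a=\frac{\xi_1\hat\imath}{z+\xi_1},\qquad
\hat\jmath=p_I\hat\imath+p_C\hat c+p_A\hat a,\\
(z+\mu)\hat n=-\delta\hat a,\qquad
(z+\mu)\hat s=-\frac{B^*}{S^*}\,\frac{z+\mu+\theta}{z+\mu+\theta+\psi}.
\end{gather*}
Thus $\hat b=1$ becomes
\begin{equation}
\label{eq:char}
(z+\mu)(1-\hat\jmath)+\frac{B^*}{S^*}\,\frac{z+\mu+\theta}{z+\mu+\theta+\psi}
-\delta\hat a=0.
\end{equation}
Since $\re H(z)\ge h$, the numbers $\hat\imath,\hat c,\hat a,\hat\jmath$ have
modulus at most one.

If $\im z>0$, then $H(z)$, $z+\xi_1$ and $z+\xi_2$ have arguments in $(0,\pi/2)$.
Hence $\hat\imath,\hat c,\hat a,\hat\jmath$ have negative imaginary parts. The
first term of \eqref{eq:char} has imaginary part
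\[
(1-\re\hat\jmath)\im z-(\re z+\mu)\im\hat\jmath>0,
\]
while the second term and $-\delta\hat a$ have nonnegative imaginary parts. This
is a contradiction.

If $z$ is real, then the left side of \eqref{eq:char} is at least
\[
\frac{\sigma B^*}{S^*}-\delta=\frac{B^*}{U^*}-\frac{dA^*}{N^*}.
\]
This is positive because $B^*=\mu Y^*+dA^*$ and $U^*<N^*$, and we again have a
contradiction.
\end{proof}

\subsection{Application to the Cape Verde parameters}

The two calibrations of \eqref{eq:SICA} to Cape Verde in \cite{ST18} have $d=1$
and $\mu=1/69.54$, and give $R_0=4.0983$ and $R_0=4.5304$.
Theorem~\ref{thm:SICA} applies to both. When PrEP is added,
Theorems~\ref{thm:DFE} and~\ref{thm:main} show that an infection that is
initially present dies out if and only if
\[
\psi\ge(\mu+\theta)(R_0-1).
\]
For the default rate $\theta=0.001$ used in \cite{ST18}, the critical uptake rates
are approximately $0.048$ and $0.054$ per year, respectively.

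\section{A model with several PrEP and ART classes}
\label{sec:general}

We now allow PrEP classes $E_1,\dots,E_L$, with $L\ge0$, which may represent
different drugs or stages of adherence. Write $E_0=S$, and let $q_{kl}\ge0$ be
the transfer rate from $E_k$ to $E_l$, with $q_{kk}=0$. We assume that each $E_k$
can be reached from $E_0$ through transfers with positive rates. We also allow
parallel ART classes $C_1,\dots,C_M$, with $\phi_r,\omega_r>0$ and $\eta_r\ge0$.
The model is
\begin{equation}
\label{eq:general}
\begin{cases}
E_k'=(\Lambda-B)\mathbf 1_{\{k=0\}}-\mu E_k+\sum_l(q_{lk}E_l-q_{kl}E_k),
&0\le k\le L,\\
I'=B-\big(\rho+\mu+\sum_r\phi_r\big)I+\alpha A+\sum_r\omega_rC_r,\\
C_r'=\phi_rI-(\omega_r+\mu)C_r,&1\le r\le M,\\
A'=\rho I-\xi_1A,
\end{cases}
\end{equation}
where $B=\beta SJ/N$ and
\[
Y=I+\sum_rC_r+A,\qquad N=\sum_kE_k+Y,\qquad J=I+\sum_r\eta_rC_r+\eta_AA.
\]

At an equilibrium, the equations for $E_1,\dots,E_L$ form a linear system that is
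strictly diagonally dominant by columns. Its solution is $E_k=\nu_kS$, where the
$\nu_k$ depend only on $\mu$ and the $q_{kl}$, and are positive by the
reachability assumption. Put $\sigma=(1+\nu_1+\dots+\nu_L)^{-1}$. Define $h$,
$\tau$ and $R_0$ by \eqref{eq:R0}, replacing each term that contains $\phi$ by the
corresponding sum over $r$, and let $R_P=\sigma R_0$.

\begin{theorem}
\label{thm:general}
Consider \eqref{eq:general} with $d\ge0$ and nonnegative, nonzero initial data.
If $R_P\le1$, then the disease-free equilibrium is globally asymptotically
stable. If $R_P>1$, then there is a unique endemic equilibrium, and it is
globally asymptotically stable in $\{Y>0\}$.
\end{theorem}

\begin{proof}
The equilibria are found as in \eqref{eq:EEP}, with $U=\sum_kE_k$. Equation
\eqref{eq:N} and Lemma~\ref{lem:basic} still hold. By reachability, each $E_k$ is
bounded away from zero for $t\ge t_0>0$.

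In $V_0$ and $V_1$, replace the term belonging to $C$ by one such term for each
$C_r$. The cancellations take place separately for each $r$, so the estimates for
$V_0'$ and $V_1'$ are unchanged. Applying Lemma~\ref{lem:key} to each $C_r$, with
$\xi=\omega_r+\mu$, gives \eqref{eq:death}. It remains to extend
Lemma~\ref{lem:uninfected}.

Let $u_0=1$, and let $u_1,\dots,u_L$ solve
\begin{equation}
\label{eq:u}
\Big(\mu+\sum_lq_{kl}\Big)u_k=\sum_lq_{kl}u_l,\qquad 1\le k\le L.
\end{equation}
The solution is unique by diagonal dominance, and $0\le u_k\le1$ by the maximum
principle. It is the probability that an individual in $E_k$ returns to $S$
before dying. Given an equilibrium, put $e_k=E_k/\bar E_k$,
$F_{kl}=q_{kl}\bar E_k$ and
\begin{align*}
W&=\sum_k\bar E_k\Phi(n,e_k)+\bar Yg(n)+\sum_k(1-u_k)\bar E_kg(e_k),\\
D&=\sum_k\bar E_kg(e_k/n)+\bar Y\frac{(n-1)^2}{n}.
\end{align*}
Again $\partial W/\partial n=(Y-\bar Y)/n$, and
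\[
\bar E_ke_k'=-(B-\bar B)\mathbf 1_{\{k=0\}}-\mu\bar E_k(e_k-1)
+\sum_l\big[F_{lk}(e_l-1)-F_{kl}(e_k-1)\big].
\]
By \eqref{eq:g3}, $W'$ is at most the right side of \eqref{eq:W}, with $s=e_0$,
plus two further terms. The first comes from the transfers and, by
\eqref{eq:g2}, satisfies
\[
\sum_{k,l}F_{kl}(e_k-1)\ln\frac{e_l}{e_k}
\le\sum_{k,l}F_{kl}\big[g(e_l)-g(e_k)\big].
\]
The second is the derivative of the last sum in $W$. For $l\ge1$ we have
$\bar E_le_l'=\sum_kF_{kl}(e_k-e_l)$, while $1-u_0=0$. By \eqref{eq:g1}, this
derivative is at most
\[
\sum_{k,l}(1-u_l)F_{kl}\big[g(e_k)-g(e_l)\big].
\]
The two bounds add up to $\sum_{k,l}u_lF_{kl}[g(e_l)-g(e_k)]$. In this sum, the
coefficient of $g(e_k)$ for $k\ge1$ is
\[
u_k\sum_lF_{lk}-\sum_lu_lF_{kl}
=\bar E_k\Big[\Big(\mu+\sum_lq_{kl}\Big)u_k-\sum_lq_{kl}u_l\Big]=0,
\]
by the equilibrium equations and \eqref{eq:u}. The coefficients of
$g(e_0),\dots,g(e_L)$ add up to zero, so that of $g(e_0)$ vanishes as well. This
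proves \eqref{eq:W}. The proofs of Theorems~\ref{thm:DFE} and~\ref{thm:main} now
apply, with $e_1,\dots,e_L$ in place of $e$.
\end{proof}

\begin{remark}
\label{rem:leaky}
The threshold property can fail if PrEP is only partly protective. This is the
backward bifurcation known for imperfect HIV vaccines \cite{Sharomi}. Let
$\lambda=\beta J/N$, and modify \eqref{eq:SICAE} by a flow $\gamma\lambda E$ from
$E$ to $I$, where $0<\gamma<1$. At an endemic equilibrium,
\[
E=\frac{\psi S}{\mu+\theta+\gamma\lambda},\qquad
Y=\tau\lambda(S+\gamma E),\qquad N=R_0(S+\gamma E),
\]
and $S$ is fixed by $\Lambda=\mu(S+E)+\lambda(S+\gamma E)$. Hence the endemic
equilibria correspond to the positive roots of
\[
R_0=f(\lambda):=1+\frac{(1-\gamma)\psi}{\mu+\theta+\gamma(\psi+\lambda)}
+\tau\lambda,
\]
and the reproduction number is $R_0/f(0)$. Since $\tau\to0$ as $\rho=d\to\infty$,
we have $f'(0)<0$ for large $\rho=d$. Also $f(\lambda)\to\infty$ as
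$\lambda\to\infty$. Choosing $\beta$ so that $R_0$ is slightly less than $f(0)$,
we obtain two endemic equilibria with reproduction number below one.
\end{remark}

\section{Conclusion and future work}
\label{sec:conclusion}

We have answered the two stability questions of \cite{ST18}. With standard
incidence, the endemic equilibria of the SICA and SICAE models are globally
asymptotically stable whenever they exist, for all AIDS-induced death rates and
PrEP default rates, and convergence to them is exponential. For the SICAE model,
$R_P\le1$ is the exact condition for elimination. The same threshold governs the
model with a network of fully protective PrEP classes and parallel ART classes.
In particular, none of these models has sustained oscillations.

Lemma~\ref{lem:key} uses that excess mortality occurs only in the class $A$, and
that $A$ and the ART classes are entered directly from $I$. It would be of
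interest to know which other progression schemes satisfy \eqref{eq:death}. For
partly protective PrEP, Remark~\ref{rem:leaky} rules out a general threshold
theorem, and we do not know whether the endemic equilibrium is always globally
stable when the reproduction number exceeds one.

\end{document}
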